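# Establishing the Stability of PINNs Near Finite-Time Blow-Up for Semilinear PDEs of Arbitrary Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-Informed Neural Networks (PINNs) are used on PDEs whose solutions blow up, yet their error bounds usually assume a Lipschitz nonlinearity or contain norms of the trained net. We remove both restrictions for focusing semilinear heat and wave equations, including the Fujita and Frank-Kamenetskii models. Under an Ambrosetti–Rabinowitz condition, with no upper bound on the growth of the nonlinearity, the mean-square residual and the $H^1$ initial error control the error linearly. The bound needs no smallness, and its constant does not depend on the net or on the dimension. It holds in the supercritical range, where the PDE itself is ill-posed in these norms. For the heat equation we show that neither norm can be weakened. For the two models we also prove that the constant grows only polynomially near a type I blow-up, and that the least attainable risk becomes positive exactly after the time of complete blow-up. For ODE-type blow-up in low dimensions, the least risk grows with exponent two.

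## 1 Introduction

A PINN [2] is trained to make the mean square of a PDE residual small, in the hope that this forces a small error. That hope is least secure for equations with finite-time blow-up, since a disturbance on a tiny set costs almost no loss and can still trigger a singularity. Nevertheless, PINNs have become a tool for finding singular solutions [4].

Kumar and Mukherjee [1] began a rigorous study of this situation. They motivate it with the two classical blow-up models,
$$u_t=\Delta u+u^p\quad\text{(Fujita)},\qquad u_t=\Delta u+\lambda e^u\quad\text{(Frank-Kamenetskii)},$$
and prove risk bounds for Burgers' PDE. Their one-dimensional bound is stable in the sense of [3], while their bound in higher dimensions depends on the gradient of the net. They close with two questions about fluid equations. Is some PINN risk stable in higher dimensions? Can a risk bound detect blow-up?

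We answer both questions for the two classical models. The obstacle is supercriticality. Suppose that $d\ge3$ and $p>\frac{d+2}{d-2}$, and let $\phi\ge 0$ be a large bump. The data $\varepsilon^{-2/(p-1)}\phi(x/\varepsilon)$ tend to zero in $H^1$, and their solutions blow up in time $O(\varepsilon^2)$. So even the zero solution is unstable in the norms that the risk measures.

However, a net is finite on the whole training interval. We show that this qualitative fact restores a Lipschitz estimate: a small disturbance that survives until the final time cannot have grown much.

**Notation.** $D\subset\mathbb R^d$ is a smooth bounded domain and $\Omega_T=D\times(0,T)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$, and $S(t)$ for the Dirichlet heat semigroup. We set $z_\pm=\max(\pm z,0)$ and $p_S=\frac{d+2}{d-2}$, with $p_S=\infty$ for $d\le2$.

## 2 Informal Summary of Our Results

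Consider
$$\mathcal N[u]:=u_t-\Delta u-f(u)=0,\qquad u|_{\partial D}=0,\qquad u(0)=u_0, \tag{1}$$
where $u_0\in C^2(\bar D)$ vanishes on $\partial D$. We assume that $f$ is locally Lipschitz and has a primitive $F$ such that, for some $r_0>2$ and all $z\in\mathbb R$,
$$zf(z)\ge r_0F(z)-C_0(1+z^2),\qquad F(z)\ge -C_0(1+z^2). \tag{H}$$
This is the Ambrosetti–Rabinowitz condition with a quadratic allowance. It does not limit how fast $f$ grows. Our *model nonlinearities* are:

- the powers $|z|^{p-1}z$ and $z_+^p$ with $p>1$, for which $r_0=p+1$ and we set $\beta=\frac1{p-1}$;
- the exponential $\lambda e^z$ with $\lambda>0$, for which $r_0$ is arbitrary and we set $\beta=0$.

Let $T^*\le\infty$ be the lifespan of the classical solution $u$. Both $u$ and $u_t$ are bounded on $\Omega_T$ for $T<T^*$.

A *surrogate* on $[0,T]$ is any function
$$v\in L^\infty(\Omega_T)\cap H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0).$$
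Fix $\omega\in C^\infty(\bar D)$ that is positive in $D$ and vanishes on $\partial D$ with nonzero gradient. Then $\omega$ times any net with smooth activation is a surrogate, whatever its size and weights. This is the usual way to impose the boundary condition exactly [5]. The PINN risk is
$$\mathcal R_T(v)=\int_0^T\|\mathcal N[v]\|^2\,dt+\|v(0)-u_0\|_{H^1}^2 . \tag{2}$$
If the initial condition is also built into the net, this is just the mean-square residual.

Theorem 4.1 bounds the squared error of every surrogate by $C\mathcal R_T(v)$. Theorem 4.2 tracks $C$ as $T\uparrow T^*$, and Theorem 4.3 extends the bound to wave equations. Theorem 4.4 shows that the two norms in (2) cannot be weakened and that (H) cannot be dropped. Theorem 4.5 describes what happens when the training interval extends past the blow-up.

## 3 Related Works

Mishra and Molinaro [6] bound the PINN error for (1) when $f$ is globally Lipschitz, which excludes blow-up. For stronger nonlinearities, bounds such as those in [1, 7] contain norms of the trained net, which the loss does not control.

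Wang, Li, He and Wang [3] call a problem stable if the error is of the order of the residual norms as these tend to zero. For a class of Hamilton–Jacobi–Bellman equations they show that an $L^q$ residual is stable only if $q$ grows linearly with the dimension. Scaling suggests a similar requirement for Fujita's equation, namely $q\ge\frac{(d+2)(p-1)}{2p}$. We show that $q=2$ always suffices.

More recently, Tanaka and Yatabe [8] have enclosed blow-up times by verifying individual trained nets. Belokas and Rekatsinas [9] test PINNs numerically on the Frank-Kamenetskii equation.

Our main estimate builds on several classical ideas.

- Levine's concavity method [10] shows that survival constrains a solution. Quittner [11] derives a priori bounds from survival when $p<p_S$.
- Our multiplier is a spatially uniform analogue of the self-similar time derivative of Giga and Kohn [12].
- Struwe [13] used relative energies to prove stability for supercritical *defocusing* equations.

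What we add is an estimate for the difference from an arbitrary smooth solution in the focusing case, where the relative energy is unbounded below. We do not know an earlier estimate of this kind.

Parts (i) and (ii) of Theorem 4.4 adapt the non-uniqueness examples of [14, 15]. Part (ii) of Theorem 4.5 rests on the notion of complete blow-up [16] and the concave truncation of [17]. Part (iii) is a counterpart, for $L^2$ forcing, of the almost Lipschitz dependence of the blow-up time on the data [18].

### 3.1 Inapplicability of Perturbation Arguments

For $p\le p_S$, maximal regularity and Sobolev embedding give an error bound once the risk is small enough. Conditional a posteriori estimates such as [19] allow faster growth, but measure the residual in the maximum norm. Arguments of either kind also prove that every slightly perturbed problem is solvable up to time $T$. In the norms of (2) that conclusion is false for $p>p_S$, by the example in the Introduction.

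## 4 Results

### 4.1 Generalization Bounds for Semilinear Heat Equations in Every Dimension

**Theorem 4.1.** *Assume (H). Let $T<T^*$, let $|u|,|u_t|\le M$ on $\Omega_T$, and let $k>\frac{r_0}{r_0-2}$. There is $C=C(f,M,T,k)$ such that for every surrogate $v$, the error $w=v-u$ satisfies*
$$\int_0^T\Big[(T-t)^{k-2}\|w\|^2+(T-t)^{k-1}\|\nabla w\|^2+(T-t)^k\|w_t\|^2\Big]dt\le C\,\mathcal R_T(v). \tag{3}$$
*In particular, $\|v-u\|^2_{H^1(\Omega_{T'})}\le C(T')\,\mathcal R_T(v)$ for every $T'<T$. If $r_0>4$, we may take $k=2$ and obtain*
$$\|v-u\|_{L^2(\Omega_T)}^2\le C\,\mathcal R_T(v). \tag{4}$$

The proof is in Appendix A.2. Given $M$, the constant depends on neither $d$ nor $D$. Inequality (4) covers the Frank-Kamenetskii equation and all powers $p>3$. For smaller powers, an unweighted bound follows by training on a slightly longer interval.

Because the bound is global, it applies directly to risk minimizers. Suppose that a class of nets contains one that is bounded by $M+1$ and lies within $\eta$ of $u$ in $H^1_tL^2_x\cap L^2_tH^2_x$. That net has risk $O(\eta^2)$. Hence every net with no larger risk has error $O(\eta)$, with no clipping or weight penalty.

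### 4.2 Generalization Bounds Near the Blow-Up Time

Put $\tau=T^*-t$. For a model nonlinearity, we call the blow-up *type I* if, for some $A$,

- $|u|\le A\tau^{-\beta}$ for the powers, or $\lambda e^u\le A/\tau$ for the exponential, and
- $|u_t|\le A\tau^{-1-\beta}$.

These are the rates of the ODE $y'=f(y)$.

**Theorem 4.2.** *For a type I blow-up there are $C_1$ and $N$, depending only on $f,A,k,T^*$, such that (3) holds with $C=C_1(T^*-T)^{-N}$ for all $T\in[T^*/2,T^*)$.*

This is also proved in Appendix A.2. For comparison, the constants obtained for Burgers' PDE in [1] grow exponentially in $1/(T^*-T)$.

### 4.3 Generalization Bounds for Focusing Wave Equations

The mechanism does not need parabolic smoothing.

**Theorem 4.3.** *Assume (H). Let $u,v\in C^2(\bar\Omega_T)$ vanish on $\partial D$. Suppose that $u_{tt}-\Delta u=f(u)$ and $|u|,|u_t|\le M$. For every $T'<T$ there is $C=C(f,M,T,T')$ such that $w=v-u$ satisfies*
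$$\|w\|_{H^1(\Omega_{T'})}^2\le C\Big(\|v_{tt}-\Delta v-f(v)\|_{L^2(\Omega_T)}^2+\|w(0)\|_{H^1}^2+\|w_t(0)\|^2\Big).$$

The proof is in Appendix A.3. The statement has content even when $v$ is an exact solution. It then says that, among solutions that live until $T$, the dependence on the data is Lipschitz at $u$ in the energy norm, however supercritical $f$ is.

### 4.4 Optimality of the Hypotheses

**Theorem 4.4.** *Let $0<T'<T$ and $u_0=0$. In (i) and (ii), let $f(z)=|z|^{p-1}z$ with $1+\frac2d<p<p_S$.*

*(i) If $0\le s<\frac d2-2\beta$, there are surrogates with $\mathcal N[v_n]=0$ and $\|v_n(0)\|_{H^s}\to0$, but $\liminf\|v_n-u\|_{L^2(\Omega_{T'})}>0$.*

*(ii) If $1\le q<\frac{d+2}{2\beta+2}$, there are surrogates with $v_n(0)=0$ and $\|\mathcal N[v_n]\|_{L^q(\Omega_T)}\to0$, but $\liminf\|v_n-u\|_{L^2(\Omega_{T'})}>0$.*

*(iii) If $d\ge3$, there are a smooth nondecreasing $f$ with $f(0)=0$, and surrogates with $\mathcal R_T(v_n)\to0$, such that $\|v_n-u\|_{L^2(\Omega_{T'})}\to\infty$.*

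The proof is in Appendix A.4. For $d\ge3$, the thresholds in (i) and (ii) tend to $s=1$ and $q=2$ as $p\uparrow p_S$. So $H^1$ and $L^2$ are the weakest norms in their scales that work for all powers. In particular, the customary $L^2$ initial penalty is already unstable for the cubic equation in three dimensions.

### 4.5 Detecting Blow-Up from the Risk

The risk makes sense for every $T>0$. Define
$$m(T)=\inf_v\mathcal R_T(v).$$
By Lemma A.3, this is also the infimum over tanh nets multiplied by $\omega$. Clearly $m(T)=0$ for $T<T^*$.

Suppose that $f$ is $z_+^p$ or $\lambda e^z$, and that $u_0\ge0$. Let $u_j$ solve (1) with $f$ replaced by $f_j=\min(f,j)$. The $u_j$ increase to a limit $\bar u$. The *complete blow-up time* $T_c\ge T^*$ is the supremum of the $T$ for which $\bar u<\infty$ almost everywhere in $\Omega_T$ [16].

Let $Y(\tau)$ be the solution of $y'=f(y)$ at time $\tau$ before its blow-up. Thus $Y=((p-1)\tau)^{-\beta}$ or $Y=-\log(\lambda\tau)$. We call the blow-up of $u$ *ODE-type* if, as $\tau=T^*-t\to0$,
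$$\max_D u(t)=Y(\tau)+o(\tau^{-\beta}),\qquad \|\nabla u(t)\|_\infty=o(\tau^{-\beta-1/2}). \tag{5}$$

**Theorem 4.5.** *(i) Assume (H). If $T^*<\infty$ and $\int_0^{T^*}\|u_t\|^2dt=\infty$, then $m(T)>0$ for every $T>T^*$.*

*(ii) Let $f$ be $z_+^p$ or $\lambda e^z$, and let $u_0\ge0$. In every dimension,*
$$m(T)=0\iff T\le T_c .$$

*(iii) In the setting of (ii), suppose that the blow-up is ODE-type and $d\le6+4\beta$. Then $T_c=T^*$. For each $\gamma>0$ there are $c,C>0$ such that, for all sufficiently small $T-T^*>0$,*
$$c\,(T-T^*)^{2+2\gamma}\le m(T)\le C\,(T-T^*)^2 .$$

The proof is in Appendix A.5. Known results show how widely the three parts apply.

The hypothesis of (i) says that the energy of $u$ tends to $-\infty$. For $f=|z|^{p-1}z$ with $p<p_S$, this holds for every blow-up solution, including sign-changing ones [11].

For $p<p_S$ and convex $D$, every nonnegative blow-up solution satisfies (5) [20], and the restriction on $d$ is automatic. So (iii) applies to all of them.

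On a ball there are solutions with $T^*<T_c=\infty$, both for some supercritical powers [21] and for the exponential with $3\le d\le9$ [22]. By (ii), the least risk does not see these singularities. Penalizing the gradient of the residual would not help, because the surrogates in our proof have constant residual.

## 5 Conclusion

For focusing semilinear equations, the mean-square residual controls the error in every dimension and at every growth rate allowed by (H). The reason is that a surrogate must survive to the final time. For the Fujita and Frank-Kamenetskii models, the least risk also identifies the complete blow-up time.

Our results concern population risks with exactly imposed boundary conditions. They do not address sampling, training dynamics or soft boundary penalties. They also rely on variational structure, and so do not cover the fluid equations of [1]. Chemotaxis models, which are gradient flows in a different metric, are a natural next case.

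## References

[1] D. Kumar, A. Mukherjee, Investigating the ability of PINNs to solve Burgers' PDE near finite-time blowup, arXiv:2310.05169.

[2] M. Raissi, P. Perdikaris, G. Karniadakis, *J. Comput. Phys.* 378 (2019).

[3] C. Wang, S. Li, D. He, L. Wang, Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?, *NeurIPS* (2022).

[4] Y. Wang, C.-Y. Lai, J. Gómez-Serrano, T. Buckmaster, *Phys. Rev. Lett.* 130 (2023).

[5] I. Lagaris, A. Likas, D. Fotiadis, *IEEE Trans. Neural Netw.* 9 (1998).

[6] S. Mishra, R. Molinaro, *IMA J. Numer. Anal.* 43 (2023).

[7] T. De Ryck, A. Jagtap, S. Mishra, *IMA J. Numer. Anal.* 44 (2024).

[8] K. Tanaka, K. Yatabe, Learn and verify: a framework for rigorous verification of physics-informed neural networks, arXiv:2601.19818.

[9] O. Belokas, C. Rekatsinas, Equation informed time reparametrization for physics informed neural networks, arXiv:2610.41246.

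[10] H. Levine, *Arch. Rational Mech. Anal.* 51 (1973); *Trans. Amer. Math. Soc.* 192 (1974).

[11] P. Quittner, Continuity of the blow-up time and a priori bounds for solutions in superlinear parabolic problems, *Houston J. Math.* 29 (2003).

[12] Y. Giga, R. Kohn, Characterizing blowup using similarity variables, *Indiana Univ. Math. J.* 36 (1987).

[13] M. Struwe, On uniqueness and stability for supercritical nonlinear wave and Schrödinger equations, *Int. Math. Res. Not.* (2006).

[14] A. Haraux, F. Weissler, Non-uniqueness for a semilinear initial value problem, *Indiana Univ. Math. J.* 31 (1982).

[15] P. Baras, Non-unicité des solutions d'une équation d'évolution non-linéaire, *Ann. Fac. Sci. Toulouse* 5 (1983).

[16] P. Baras, L. Cohen, Complete blow-up after $T_{\max}$ for the solution of a semilinear heat equation, *J. Funct. Anal.* 71 (1987).

[17] H. Brezis, T. Cazenave, Y. Martel, A. Ramiandrisoa, Blow up for $u_t-\Delta u=g(u)$ revisited, *Adv. Differential Equations* 1 (1996).

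[18] P. Groisman, J. Rossi, H. Zaag, *Comm. Partial Differential Equations* 28 (2003).

[19] I. Kyza, S. Metcalfe, *SIAM J. Numer. Anal.* 58 (2020).

[20] F. Merle, H. Zaag, Optimal estimates for blowup rate and behavior for nonlinear heat equations, *Comm. Pure Appl. Math.* 51 (1998).

[21] V. Galaktionov, J. L. Vázquez, *Comm. Pure Appl. Math.* 50 (1997).

[22] M. Fila, P. Poláčik, Global solutions of a semilinear parabolic equation, *Adv. Differential Equations* 4 (1999).

[23] A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numerica* 8 (1999).

[24] S. Kaplan, *Comm. Pure Appl. Math.* 16 (1963).

## Appendix A. Proofs for the Main Theorems

### A.1 Useful Lemmas

In Lemmas A.1 and A.2, $u$ is any surrogate with bounded $u_t$. It need not solve (1).

Fix $r\in(2,r_0)$. We say that two positive functions $K,b\in C^1[0,T]$ *control* $u$ if the following hold almost everywhere in $\Omega_T$, with $z=u(x,t)+\sigma$.

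- **(C1)** If $|\sigma|\le2K$, then $|f(z)-f(u)|\le b|\sigma|$, $\ |f(z)|\le bK$ and $|F(z)|\le bK^2$.
- **(C2)** If $|\sigma|\ge K$, then $\sigma f(z)-rF(z)\ge K|f(z)|-b\sigma^2$ and $F(z)\ge-b\sigma^2$.
- **(C3)** $|u_t|\le bK$, $\ 0\le K'\le bK$ and $0\le b'\le b^2$.

**Lemma A.1.** *Assume (H) and $|u|,|u_t|\le M$. Then $K=1$ and a constant $b=b(f,M,r)$ control $u$.*

*Proof.* Conditions (C1) and (C3) hold for large $b$. By (H) we have $zf(z)\ge-C(1+z^2)$, and hence $zf(z)\ge|zf(z)|-2C(1+z^2)$. Therefore
$$\begin{aligned}\sigma f(z)-rF(z)&=\Big(1-\frac r{r_0}\Big)zf(z)+\frac r{r_0}\big(zf(z)-r_0F(z)\big)-uf(z)\\&\ge\Big[\Big(1-\frac r{r_0}\Big)|z|-M\Big]|f(z)|-C'(1+z^2).\end{aligned}$$
The square bracket exceeds $1$ outside a bounded set of $z$, and $f$ is bounded on that set. So the right side is at least $|f(z)|-C''(1+z^2)$ for all $z$. Finally, $1+z^2\le(3+2M^2)\sigma^2$ when $|\sigma|\ge1$. Together with (H), this gives both parts of (C2). ∎

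**Lemma A.2.** *Let $K,b$ control $u$. Choose $k>1$ with $\kappa:=1-\frac1k-\frac2r>0$, and set*
$$\Lambda=\max\Big(k,r,\frac{84}\kappa\Big),\qquad\mu=\frac k{T-t}+\Lambda b,\qquad\rho=\Big(1-\frac tT\Big)^k\exp\Big(-\Lambda\int_0^tb\Big).$$
*For any surrogate $v$, put $w=v-u$ and $R=\mathcal N[v]-\mathcal N[u]$. Then*
$$\int_0^T\rho\big(\mu^2\|w\|^2+\mu\|\nabla w\|^2+\|w_t\|^2\big)dt\le C_{k,r}\Big(\int_0^T\rho\|R\|^2dt+\|\nabla w(0)\|^2+\mu(0)\|w(0)\|^2\Big).$$

*Proof.* Put $\alpha=\mu/r$ and $Z=w_t-\alpha w$. By (C3) and the choice of $\Lambda$,
$$\rho'=-\mu\rho,\qquad0\le\mu'\le\mu^2/k,\qquad b\le\mu/\Lambda\le\alpha .$$

*Step 1: separating the large errors.* Take $\zeta\in C^1(\mathbb R;[0,1])$ with $\zeta=0$ on $[-1,1]$, $\zeta=1$ outside $(-2,2)$, and $|\zeta'|\le2$. Below, $\zeta$ and $\zeta'$ are evaluated at $w/K$. Define
$$G=\zeta F(v),\qquad g=\zeta f(v)+K^{-1}\zeta'F(v).$$
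Then
$$f(v)-f(u)-g=(1-\zeta)\big(f(v)-f(u)\big)-\zeta f(u)-K^{-1}\zeta'F(v).$$
We have $K\le|w|$ wherever $\zeta$ or $\zeta'$ is nonzero. So by (C1), the three terms on the right are bounded by $b|w|$, $b|w|$ and $2b|w|$. Thus
$$w_t-\Delta w=g+h,\qquad|h|\le|R|+4b|w|. \tag{6}$$

*Step 2: the large errors have a favourable sign.* The chain rule gives
$$G_t=gw_t+\zeta f(v)u_t-\frac{K'}K\,\frac wK\,\zeta'F(v).$$
Hence $P:=G_t-\mu G-gZ$ equals
$$P=\zeta\Big[f(v)u_t+\alpha\big(wf(v)-rF(v)\big)\Big]+\Big(\alpha-\frac{K'}K\Big)\frac wK\,\zeta'F(v).$$
Where $\zeta\ne0$, conditions (C2) and (C3) bound the square bracket below by
$$(\alpha-b)K|f(v)|-\alpha bw^2\ge-\alpha bw^2 .$$
In the last term, $0\le\alpha-K'/K\le\alpha$ and $|w\zeta'/K|\le4$. Also $|F(v)|\le bK^2\le bw^2$ where $\zeta'\neq0$. Therefore
$$P\ge-5\alpha b\,w^2. \tag{7}$$

*Step 3: the weighted identity.* Take the inner product of (6) with $Z$, and use
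$$\begin{aligned}(w_t,Z)&=\|Z\|^2+\Big(\frac\alpha2\|w\|^2\Big)'-\Big(\frac{\alpha'}2+\alpha^2\Big)\|w\|^2,\\(-\Delta w,Z)&=\Big(\frac12\|\nabla w\|^2\Big)'-\alpha\|\nabla w\|^2,\\(g,Z)&=\int_D(G_t-\mu G-P).\end{aligned}$$
Let $I=\frac12\|\nabla w\|^2+\frac\alpha2\|w\|^2-\int_DG$, which is locally absolutely continuous on $[0,T)$. We obtain
$$I'-\mu I+\|Z\|^2+\Big(\frac\mu2-\alpha\Big)\|\nabla w\|^2+\Big(\frac{\mu\alpha-\alpha'}2-\alpha^2\Big)\|w\|^2=(h,Z)-\int_DP .$$
The last two coefficients on the left are at least $\kappa\mu/2$ and $\kappa\mu^2/(2r)$. By (6) and (7), the right side is at most
$$\tfrac12\|Z\|^2+\|R\|^2+(16b^2+5\alpha b)\|w\|^2 .$$
Moreover $16b^2+5\alpha b\le21\mu^2/(r\Lambda)\le\kappa\mu^2/(4r)$. Multiplying by $\rho$ gives
$$(\rho I)'+\rho\Big(\frac12\|Z\|^2+\frac{\kappa\mu}2\|\nabla w\|^2+\frac{\kappa\mu^2}{4r}\|w\|^2\Big)\le\rho\|R\|^2. \tag{8}$$

*Step 4: using survival.* The quantity $I$ has no sign. But $v$ is bounded, $w\in C([0,T];H_0^1)$, and $\rho\alpha\to0$ as $t\to T$ because $k>1$. Hence $\rho I\to0$ as $t\to T$, however large the norms of $v$ are.

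At $t=0$, condition (C2) gives $G\ge-bw^2$, so
$$I(0)\le\tfrac12\|\nabla w(0)\|^2+\mu(0)\|w(0)\|^2.$$
Integrate (8) over $(0,T)$ and use $\|w_t\|^2\le2\|Z\|^2+2\alpha^2\|w\|^2$. ∎

**Lemma A.3.** *The value $m(T)$ is the infimum of $\mathcal R_T$ over products of $\omega$ with one-hidden-layer tanh nets.*

*Proof.* Given a surrogate $v$, reflect it evenly at $t=0$ and $t=T$, mollify it in time, and apply $S(\varepsilon)$. The resulting functions are smooth on $\bar\Omega_T$, vanish on $\partial D$, and are bounded by $\|v\|_\infty$. They converge to $v$ in $H^1_tL^2_x\cap L^2_tH^2_x$, so their risks converge to $\mathcal R_T(v)$. For each such function $\tilde v$, the quotient $\tilde v/\omega$ is smooth on $\bar\Omega_T$. It is therefore a $C^2$ limit of tanh nets [23, Theorem 4.1]. ∎

### A.2 Proofs of Theorems 4.1 and 4.2

Since $k>r_0/(r_0-2)$, we can choose $r\in(2,r_0)$ with $\kappa>0$. In Lemma A.2 we have
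$$\mu\ge\frac k{T-t},\qquad \Big(1-\frac tT\Big)^k\exp\Big(-\Lambda\int_0^Tb\Big)\le\rho\le1 .$$
So Theorem 4.1 follows from Lemmas A.1 and A.2.

For Theorem 4.2, take $K=\tau^{-\beta}$ and $b=b_0/\tau$. Condition (C3) holds if $b_0\ge\max(A,\beta,1)$.

For the powers, take the homogeneous primitive $F$. Then $f(Kz)=K^pf(z)$, $F(Kz)=K^{p+1}F(z)$ and $K^{p-1}=1/\tau$. Dividing $u$ and $\sigma$ by $K$ reduces (C1) and (C2) to the inequalities proved in Lemma A.1, with $M=A$.

For the exponential we have $K=1$, and we take $F=f$. Then $f(z)\le Ae^\sigma/\tau$, which gives (C1). Condition (C2) follows from $F\ge0$ and $(\sigma-r-1)e^\sigma\ge-e^r$.

In both cases $b_0$ does not depend on $T$, and
$$\exp\Big(\Lambda\int_0^Tb\Big)=\Big(\frac{T^*}{T^*-T}\Big)^{\Lambda b_0}.$$
This proves Theorem 4.2 with $N=\Lambda b_0$. ∎

### A.3 Proof of Theorem 4.3

Let $\varepsilon^2$ be the sum of the three terms on the right of the claimed inequality, and let $R=v_{tt}-\Delta v-f(v)$. Fix $r\in(2,r_0)$, and take $K=1$ and $b$ from Lemma A.1. Since $r>2$, there is $k>2$ with
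$$\frac{2k}{r(k-2)}<\frac12+\frac1r. \tag{9}$$
Let $L\ge\max(1,rb)$ be a constant to be chosen. Put
$$\mu=\frac k{T-t}+L,\qquad\rho=\Big(1-\frac tT\Big)^ke^{-Lt},\qquad\alpha=\frac\mu r,\qquad Z=w_t-\alpha w.$$
Steps 1 and 2 of Lemma A.2 are pointwise. They give $w_{tt}-\Delta w=g+h$ with $|h|\le|R|+4b|w|$, together with (7).

Set $I=\frac12\|w_t\|^2+\frac12\|\nabla w\|^2-\alpha(w,w_t)-\int_DG$. Taking the inner product of the equation with $Z$ yields
$$I'-\mu I+\Big(\frac\mu2+\alpha\Big)\|w_t\|^2+\Big(\frac\mu2-\alpha\Big)\|\nabla w\|^2=(\mu\alpha-\alpha')(w,w_t)+(h,Z)-\int_DP. \tag{10}$$
Define the finite quantities
$$X_0^2=\int_0^T\rho\mu^3\|w\|^2,\qquad X_1^2=\int_0^T\rho\mu\|w_t\|^2,\qquad X_2^2=\int_0^T\rho\mu\|\nabla w\|^2 .$$
Integrating $(\rho\mu^2\|w\|^2)'$ and using $\mu'\le\mu^2/k$ gives
$$\Big(1-\frac2k\Big)X_0^2\le2X_0X_1+\mu(0)^2\|w(0)\|^2 .$$
Hence we have the Hardy inequality
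$$X_0\le\frac{2k}{k-2}X_1+C_L\varepsilon. \tag{11}$$

Now multiply (10) by $\rho$ and integrate. As before, $\rho I\to0$ at $T$ and $I(0)\le C_L\varepsilon^2$. Also $0\le\mu\alpha-\alpha'\le\mu^2/r$. Thus
$$\Big(\frac12+\frac1r\Big)X_1^2+\Big(\frac12-\frac1r\Big)X_2^2\le C_L\varepsilon^2+\frac{X_0X_1}r+\Big(\varepsilon+\frac{4b}{L^2}X_0\Big)(X_0+X_1)+\frac{5b}{L^2}X_0^2 .$$
Insert (11). By (9), the terms in $X_1^2$ on the right can be absorbed once $L$ is large in terms of $b,k,r$. Young's inequality then gives $X_0^2+X_1^2+X_2^2\le C\varepsilon^2$. The weights are bounded below on $[0,T']$, which finishes the proof. ∎

### A.4 Proof of Theorem 4.4

We may assume that $0\in D$. In all three parts $u=0$.

**(i)** Haraux and Weissler [14] proved that for $1+\frac2d<p<p_S$, the equation $V_t=\Delta V+V^p$ on $\mathbb R^d\times(0,\infty)$ has a solution $V=t^{-\beta}\phi(x/\sqrt t)$. Here $\phi>0$, and $\phi$ and $\nabla\phi$ decay faster than every power.

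Take $\chi\in C_c^\infty(D;[0,1])$ equal to $1$ near $0$. For $0<\varepsilon<1$, let $v_\varepsilon$ solve the Dirichlet problem with initial value $\chi V(\varepsilon)$. By comparison, $0\le v_\varepsilon(t)\le V(t+\varepsilon)$, so $v_\varepsilon$ is a surrogate on $[0,T]$.

The difference $z=V(t+\varepsilon)-v_\varepsilon$ satisfies
$$z_t-\Delta z\le\frac N{t+\varepsilon}\,z,\qquad N=p\|\phi\|_\infty^{p-1}.$$
By the decay of $\phi$, we have $z\le C(t+\varepsilon)^N$ on the parabolic boundary, uniformly in $\varepsilon$. By comparison this holds throughout $\Omega_T$. Hence
$$\liminf_{\varepsilon\to0}v_\varepsilon\ge V-Ct^N.$$
The right side is positive for $|x|\le\sqrt t$ and small $t$. By Fatou's lemma, $v_\varepsilon$ stays away from zero in $L^2(\Omega_{T'})$.

Since $p<p_S$, we have $s<1$. Interpolation between $L^2$ and $H^1$ gives
$$\|v_\varepsilon(0)\|_{H^s}\le C\varepsilon^{d/4-\beta-s/2}\to0.$$

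**(ii)** Use $\min(t/\varepsilon,1)\,v_\varepsilon$. Its residual vanishes for $t>\varepsilon$, and is bounded by $C\varepsilon^{-1}V(t+\varepsilon)$ for $t<\varepsilon$. So the $L^q$ norm of the residual is at most $C\varepsilon^{(d+2)/(2q)-1-\beta}$, which tends to zero.

**(iii)** Let $\psi(y)=(1-|y|^2)_+^3$ and $Q=\psi-\frac12y\cdot\nabla\psi-\Delta\psi$. With $\sigma=(1-|y|^2)_+$,
$$Q=\sigma^3+(3|y|^2+6d)\sigma^2-24|y|^2\sigma .$$
So there is $c\in(0,1)$ such that $Q\le0$ where $\psi\le c$, and $Q\le1/c$ everywhere.

Choose $A_1>1$ and $A_n\to\infty$ with $A_{n+1}>A_n/c+H_nT$, where $H_n=A_n^6$. Let $f$ be smooth and nondecreasing, zero on $(-\infty,0]$, and equal to $H_n$ on $[A_n,\,A_n/c+H_nT]$. Put
$$t_n=\frac{A_n}{c^2H_n},\qquad\underline v_n=cH_n(t+t_n)\,\psi\Big(\frac x{\sqrt{t+t_n}}\Big).$$
Then
$$(\partial_t-\Delta)\underline v_n=cH_nQ\le H_n\mathbf 1_{\{\underline v_n\ge A_n\}}\le f(\underline v_n).$$

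For large $n$, let $v_n$ solve the Dirichlet problem with initial value $\underline v_n(0)$. It lies between $0$ and the supersolution $A_n/c+H_nt$, so it exists on $[0,T]$. Its risk satisfies
$$\mathcal R_T(v_n)\le CA_n^2\,t_n^{d/2-1}\le CA_n^{-1/2}\to0 .$$
On a fixed short time interval, $\underline v_n$ is supported in $D$, and so $v_n\ge\underline v_n$ there. Hence $\|v_n\|_{L^2(\Omega_{T'})}\ge c'H_n\to\infty$. ∎

### A.5 Proof of Theorem 4.5

Apply Lemmas A.1 and A.2 with the reference function $0$, whose residual is the constant $-f(0)$. For every $T>0$, every $T'<T$ and every surrogate $v$, this gives
$$\|v\|^2_{H^1(\Omega_{T'})}\le C\big(1+\mathcal R_T(v)\big), \tag{12}$$
with $C$ independent of $v$.

**(i)** Suppose that $T>T^*$ and $\mathcal R_T(v_n)\to0$. By (12), $\partial_tv_n$ is bounded in $L^2(\Omega_{T^*})$. By Theorem 4.1, $\partial_tv_n\to u_t$ in $L^2(\Omega_{T'})$ for each $T'<T^*$. Hence $u_t\in L^2(\Omega_{T^*})$, a contradiction.

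**(ii), necessity.** Suppose that $\mathcal R_T(v_n)\to0$. The function $f_j\le f$ is globally Lipschitz. Test the equation for $u_j-v_n$ with $(u_j-v_n)_+$ and apply Grönwall's inequality. This gives
$$\sup_{t\le T}\|(u_j-v_n)_+\|^2\le C_j\,\mathcal R_T(v_n)\to0\qquad(n\to\infty).$$
Since $0\le u_j\le|v_n|+(u_j-v_n)_+$, estimate (12) bounds $u_j$ in $L^2(\Omega_{T'})$ uniformly in $j$. So $\bar u$ is finite almost everywhere in $\Omega_{T'}$ for each $T'<T$. Thus $T\le T_c$.

**(ii), sufficiency.** Fix $B>\|u_0\|_\infty$ with $f(B)>1$, and let $0<\varepsilon<1$. Following [17], define $\Phi(z)=z$ for $z\le B$, and for $z>B$ by
$$\int_B^{\Phi(z)}\frac{dy}{f(y)-\varepsilon}=\int_B^z\frac{dy}{f(y)} .$$
For $z>B$ we have
$$\Phi(z)\le z,\qquad\Phi'=\frac{f(\Phi)-\varepsilon}f,\qquad\Phi''=\frac{\Phi'\,(f'(\Phi)-f')}f\le0 .$$
The derivative jumps down at $B$. So $\Phi$ is increasing and concave, and $\Phi'f\ge f(\Phi)-\varepsilon$ for either one-sided derivative. Moreover $\Phi$ is bounded above by the number $B_\varepsilon$ defined by
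$$\int_{B_\varepsilon}^\infty\frac{dy}{f-\varepsilon}=\int_B^\infty\Big(\frac1{f-\varepsilon}-\frac1f\Big)dy\ge c_0\varepsilon,\qquad c_0=\int_B^\infty\frac{dy}{f^2}. \tag{13}$$
By concavity, $\psi_j=\Phi(u_j)$ satisfies, in the weak sense,
$$(\partial_t-\Delta)\psi_j\ge f(\psi_j)-\varepsilon-f(B_\varepsilon)\mathbf 1_{\{f(u_j)>j\}} .$$
Also $\psi_j(0)=u_0$ and $\psi_j=0$ on $\partial D$.

Let $v^\varepsilon$ solve $\mathcal N[v^\varepsilon]=-\varepsilon$ with the data of (1). It satisfies $v^\varepsilon\ge-\varepsilon t$. Take any $T'$ smaller than both $T_c$ and the lifespan of $v^\varepsilon$. The indicator above tends to zero in $L^2(\Omega_{T'})$, because $u_j\le\bar u<\infty$ almost everywhere.

Test the inequality for $v^\varepsilon-\psi_j$ with its positive part. Both functions are bounded independently of $j$, so Grönwall's inequality gives $(v^\varepsilon-\psi_j)_+\to0$. Hence $v^\varepsilon\le B_\varepsilon$ on $\Omega_{T'}$.

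It follows that $v^\varepsilon$ exists and is at most $B_\varepsilon$ on $[0,T_c)$. By (13) and comparison with $y'=f(y)-\varepsilon$, it exists on $[0,T_c+c_0\varepsilon)$. Its risk on $[0,T]$ is $\varepsilon^2|D|T$. Therefore $m(T)=0$ for $T\le T_c$, and
$$m(T)\le|D|\,T\,c_0^{-2}(T-T_c)^2\qquad\text{for }0<T-T_c<c_0. \tag{14}$$

**(iii)** It suffices to prove the lower bound. Part (ii) then gives $T_c=T^*$, and (14) gives the upper bound.

Let $\delta=T-T^*<1$ be small. Set $t_1=T^*-\delta/2$ and $a=1+\beta$, and let $x_0$ be a maximum point of $u(t_1)$. The assumption on $d$ reads $\frac d4-\frac12\le a$. For a surrogate $v$, put $R=\mathcal N[v]$, $\ \varepsilon^2=\mathcal R_T(v)$, and
$$y(t)=\big[S(T+\delta-t)v(t)\big](x_0).$$
We bound $y(t_1)$ from both sides, using $\|S(t)\|_{L^2\to L^\infty}\le t^{-d/4}$.

*Upper bound.* We follow Kaplan's argument [24]. The heat kernel has mass at most one, and $f$ is convex and nonnegative. So Jensen's inequality gives
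$$y'\ge f(y)-f(0)-\delta^{-d/4}\|R(t)\| .$$
For $t\in[t_1,T]$ it follows that
$$y(t)\ge y(t_1)-e+\int_{t_1}^tf(y),\qquad e=2f(0)\delta+2\delta^{-a}\varepsilon .$$
If $y(t_1)-e\ge Y(\delta)$, then $y$ would blow up by time $t_1+\delta<T$, since $f$ is nondecreasing. But $y$ is bounded, so
$$y(t_1)\le Y(\delta)+2f(0)\delta+2\delta^{-a}\varepsilon. \tag{15}$$

*Lower bound.* Let $L=\|\nabla u(t_1)\|_\infty$. The extension of $u(t_1)$ by zero is $L$-Lipschitz. Hence
$$u(x_0,t_1)-L\big(|x-x_0|^2+2dt\big)^{1/2}$$
is a subsolution of the Dirichlet heat problem with initial value $u(t_1)$. By (5),
$$\big[S(5\delta/2)u(t_1)\big](x_0)\ge Y(\delta/2)-o(\delta^{-\beta}). \tag{16}$$

Next let $w=v-u$ and $\ell(t)=f'(\max_Du(t))$. Since $f$ is convex and nondecreasing, $w_t-\Delta w\ge-\ell w_--|R|$. By (5), $(T^*-t)\ell(t)\to a$. Therefore
$$\exp\int_t^{t_1}\ell\le C_\gamma\Big(\frac{T^*-t}\delta\Big)^{a+\gamma}\qquad(0\le t\le t_1).$$
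Duhamel's formula and iteration give
$$w_-(t_1)\le C\delta^{-a-\gamma}\Big(S(t_1)|w(0)|+\int_0^{t_1}(T^*-t)^{a+\gamma}S(t_1-t)|R(t)|\,dt\Big).$$
Apply $S(5\delta/2)$ and evaluate at $x_0$. Since $5\delta/2+t_1-t\ge T^*-t$,
$$\big[S(5\delta/2)w_-(t_1)\big](x_0)\le C\delta^{-a-\gamma}\Big(\varepsilon+\int_0^{t_1}(T^*-t)^{a+\gamma-d/4}\|R\|\,dt\Big)\le C\delta^{-a-\gamma}\varepsilon. \tag{17}$$
The last step is the Cauchy–Schwarz inequality, with $a+\gamma-\frac d4>-\frac12$.

*Conclusion.* For both nonlinearities, $Y(\delta/2)-Y(\delta)=c_1\delta^{-\beta}$ with $c_1>0$. Since $v\ge u-w_-$, estimates (15), (16) and (17) give
$$(c_1-o(1))\,\delta^{-\beta}\le C\delta^{-1-\beta-\gamma}\varepsilon,$$
where the $o(1)$ term does not depend on $v$. Hence $\varepsilon\ge c\,\delta^{1+\gamma}$ for small $\delta$, which is the claimed lower bound. ∎
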